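# On the Hardness of Vertical Markovization in Non-Projective Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of McDonald and Satta (2007) that exact non-projective dependency parsing is FNP-hard under vertical Markovization of any fixed order, when the weights are part of the input. The proof starts directly from satisfiability. It uses one word for each literal, one word for each clause, and a single rule for the weights. Edge labels, which carry the original reduction, play no part in it. The result therefore holds for unlabeled parsing with weights 0 and 1.

## 1 Introduction

A dependency analysis of a sentence assigns a head to every word, so that the words form a tree below an artificial root. In *non-projective* parsing every such tree is admitted, whether or not its edges cross. A data-driven parser gives each tree a weight and searches for the heaviest one.

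McDonald and Satta (2007) studied when this search and the related sums can be carried out exactly. They found efficient algorithms for *edge-factored* models, which weigh each edge in isolation, by applying the Matrix Tree Theorem. They also observed that bounds on arity can express the Hamiltonian path problem. Their principal hardness result, which we take as their main theorem, concerns *vertical Markovization*. It says that parsing is FNP-hard as soon as the input weights may depend on two consecutive edges of a path.

Their proof is a reduction from 3D-matching. A matching must not use any element twice, so the tree must be kept from branching below the root. A vertical factor cannot forbid branching directly, because it never sees two siblings. The reduction therefore introduces one label for every element and uses the label entering a node as a pointer to its only permitted modifier. One must then show that every tree of non-zero weight splits into disjoint paths.

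Our aim is to remove these steps. We start from satisfiability, where branching does no harm, since one literal may satisfy many clauses. The words are the literals and the clauses, and the weights enforce one rule:

> A clause must hang from one of its literals, and that literal must hang from its own negation.

Two words cannot each hang from the other, so the literals that head clauses are consistent. The full proof is in Section 4.2 and depends only on Section 2.

Section 4.3 treats horizontal Markovization in a similar way. For completeness, Sections 3 and 4.1 briefly recall the known arguments for edge-factored models and for arity. We claim nothing new in those two sections.

### 1.1 Related Work

Within parsing, the closest arguments are the 3D-matching reductions of McDonald and Pereira (2006), for horizontal Markovization, and McDonald and Satta (2007), for the vertical case. For grammar-based dependency recognition, Neuhaus and Bröker (1997) proved hardness from vertex cover.

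Costs on consecutive edges also arise in network design. Galbiati et al. (2011) prove hardness and inapproximability for minimum changeover cost arborescences, even with two edge colours. Gözüpek et al. (2016) summarize these results and add parameterized and planar ones. Reading colours as labels turns the directed problem into a vertical Markov model, so we do not claim that hardness with a bounded label set is new. Our comparison with Galbiati et al. is limited to their stated results.

Reductions from satisfiability are also common for undirected spanning trees with constraints on pairs of edges. Ćustić et al. (2018, Theorem 3) give a short one in which all conflicting edges meet at one hub. Once a tree is rooted, all but at most one of its edges at that hub are siblings, so vertical factors cannot express those conflicts.

Closest to our construction is that of Viana et al. (2021, Theorem 1), for trees in which one edge may require the presence of another. They encode a truth value by joining two complementary literals and attaching one of them to a hub. We use the same encoding. Their proof forces the edge between the literals with an extra vertex and represents each clause by a path. In our setting neither device is needed.

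## 2 Preliminaries

A sentence has words $1,\ldots,n$ and an artificial root $0$. Let $L$ be a finite non-empty set of labels, and write $(i,j)^k$ for the edge from $i$ to $j\neq i$ with label $k$. We call $i$ the *head* of $j$, and $j$ a *modifier* of $i$. A *tree* chooses one incoming edge for each word without creating a cycle. The *depth* of a word is its distance from the root.

A model assigns a weight $w(T)\ge 0$ to each tree $T$. This weight is a product of non-negative rational factors, given in a table that is part of the input. The *argmax problem* asks for a tree of maximum weight. The *partition function* $Z$ is the total weight of all trees. The *edge expectation* $\langle (i,j)^k\rangle$ is the total weight of the trees that contain $(i,j)^k$.

A *literal* is a Boolean variable or its negation, with $\neg\neg\ell=\ell$. A *clause* is a set of literals, and a *formula* is a set of clauses. An assignment *satisfies* the formula if every clause contains a true literal.

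The only outside result used for Markovization is the Cook–Levin theorem. It states that deciding whether a formula is satisfiable is NP-complete, and that finding a satisfying assignment is complete for FNP, the class of NP search problems (Cook, 1971; Levin, 1973).

## 3 Edge-factored Models

In an edge-factored model, $w(T)=\prod_{(i,j)^k\in T} w_{ij}^k$. The argmax is a maximum spanning arborescence and can be found in polynomial time (Chu and Liu, 1965; Edmonds, 1967).

The two sums come from the Matrix Tree Theorem (Tutte, 1984), which has the following folklore proof. Let $e_1,\ldots,e_n$ be the unit vectors of $\mathbb{R}^n$ and let $e_0=0$. Let $Q$ be the matrix whose $j$th column is
$$\sum_{i\neq j}\sum_{k\in L} w_{ij}^k\,(e_j-e_i).$$
Expand $\det Q$ by linearity in every column. There is one term for each choice of an incoming edge at every word. That term is the product of the chosen weights times the determinant of the chosen columns $e_j-e_i$.

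If the choice contains a cycle, the columns on the cycle sum to zero, and the term vanishes. Otherwise the choice is a tree, and ordering both rows and columns by depth gives a triangular matrix with unit diagonal. Hence $Z=\det Q$.

If $Z=0$, all expectations are zero. Otherwise, keep only the term for $(i,j)^k$ in column $j$ and apply Cramer's rule:
$$\langle (i,j)^k\rangle = Z\,w_{ij}^k\,\big(Q^{-1}(e_j-e_i)\big)_j .$$
This is the formula of Koo et al. (2007) and Smith and Smith (2007). Thus $Z$ and all expectations take $O(n^3+|L|n^2)$ arithmetic operations.

## 4 Beyond Edge-factored Models

### 4.1 Arity

Suppose the model may bound the number of modifiers of each node. McDonald and Satta argue as follows. Given a digraph $H$ on the words, use one label and set every bound to one, including that of the root. Give weight 1 to the edges of $H$ and the edges leaving the root, and weight 0 to all others.

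The admissible trees of non-zero weight are then the Hamiltonian paths of $H$, each preceded by the root. The argmax finds such a path if there is one, which is FNP-hard (see Garey and Johnson, 1979). Both $Z$ and the sum of the expectations of the root edges count these paths, which is #P-hard (Valiant, 1979).

### 4.2 Vertical Markovization

A *chain* $h\to i\to j$ is a pair of consecutive edges. Following McDonald and Satta, we put a fixed edge $0'\to 0$ above the root, so that every word is the end of exactly one chain in any tree. A *first-order* vertical model gives a weight to each labeled chain, and $w(T)$ is the product of the weights of the chains in $T$. Our weights will ignore the labels, so we write
$$w(T)=\prod_{h\to i\to j\ \text{in}\ T} w_{hij}.$$
In a model of order $d$, the factor for word $j$ may depend on the last $d+1$ edges of the path from $0'$ to $j$, or on the whole path if it is shorter.

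**Theorem.** *Fix any order $d\ge 1$ and any finite non-empty label set. For non-projective vertical models of order $d$, with the weights given as input, the argmax problem is FNP-hard, and deciding whether some tree has non-zero weight is NP-complete. Both statements hold even if every weight is 0 or 1.*

*Proof.* Given a formula, form a sentence whose words are the two literals of each variable and the clauses, in any order. Define
$$
w_{hij}=\begin{cases}
1 & \text{if } j \text{ is not a clause},\\
1 & \text{if } j \text{ is a clause, } i \text{ is a literal in } j, \text{ and } h=\neg i,\\
0 & \text{otherwise.}
\end{cases}
$$

First, take a satisfying assignment. Attach each false literal to the root, each true literal to its negation, and each clause to one of its true literals (Figure 1). This is a tree of weight 1.

Conversely, take a tree of non-zero weight. Of the two literals of each variable, make the deeper one true, breaking ties arbitrarily. Every clause $C$ ends a chain of non-zero weight, which must be $\neg\ell\to\ell\to C$ for some $\ell\in C$. Here $\ell$ is deeper than $\neg\ell$, so $\ell$ is true and $C$ is satisfied.

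An argmax tree therefore yields a satisfying assignment whenever one exists. A factor of order $d$ may ignore all but its last two edges, so the same weights serve for every fixed $d$, and their table can be written in polynomial time. The decision problem is in NP because the factors of a given tree can be looked up. ∎

```
root ─┬─> ¬p ──>  p ─┬─> (p ∨ q)
      │              └─> (p ∨ ¬q)
      └─>  q ──> ¬q ───> (¬p ∨ ¬q)
```

Figure 1: A tree of weight 1 for a formula with three clauses. It makes $p$ true and $q$ false.

Note that the hardness of the argmax depends neither on zero weights nor on the extra node $0'$. Give weight 2 to the chains $\neg\ell\to\ell\to C$ with $\ell\in C$, and weight 1 to every other chain. With $c$ clauses, a tree has weight at most $2^c$. Equality holds exactly when every clause ends such a chain, so the proof above applies. This version covers log-linear models, whose weights are strictly positive.

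### 4.3 Horizontal Markovization

In the model of McDonald and Pereira (2006), a word $j$ with head $i$ contributes a factor $w_{isj}$. Here $s$ is the modifier of $i$ that lies between $i$ and $j$ and is closest to $j$, or $s=\text{none}$ if there is no such modifier. Their theorem that the argmax problem is FNP-hard also follows directly from satisfiability.

Let the sentence list the literals, then one word for each variable, and then the clauses. Set $w_{isj}=0$ in the following two cases, and $w_{isj}=1$ otherwise:

- $j$ is a clause and $i$ is not one of its literals;
- $i$ is a literal, $s=\text{none}$, and $j$ is not the variable of $i$.

Given a satisfying assignment, attach all literals to the root, each variable to its true literal, and each clause to one of its true literals. Variables precede clauses, so the nearest modifier of each true literal is its variable. The tree has weight 1.

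Conversely, in a tree of weight 1 the head of each clause is a literal $\ell$ of that clause. The nearest modifier to the right of $\ell$ has $s=\text{none}$, so it is the variable of $\ell$. A variable has only one head, so $\ell$ and $\neg\ell$ cannot both head clauses. Making the heads of the clauses true, and setting any remaining variables arbitrarily, satisfies the formula. ∎

## 5 Discussion

Table 1 compares our proof for vertical Markovization with the original one.

| | McDonald and Satta (2007) | Section 4.2 |
|---|---|---|
| Starting problem | 3D-matching on three sets of size $m$ | Satisfiability |
| Labels needed | $3m$ | One |
| Constrained chains | Three families, linked by their labels | Those ending in a clause |
| Control of branching | Labels act as pointers | None |
| Global structure to establish | $m$ disjoint paths below the root | None |

Table 1: Two reductions for vertical Markovization.

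The saving comes from asking the weights to do less. A satisfying assignment must meet every clause and must be consistent. A single chain checks each clause, and consistency follows from the absence of cycles, which every dependency tree already guarantees. No work is shifted to the starting problem, since the usual hardness proof for 3D-matching itself begins from satisfiability.

Because our weights are 0 and 1, the consequences of the original reduction for approximation are retained, now with a single label. Unless P = NP, no polynomial-time parser for these models can guarantee any positive fraction of the maximum weight, and no polynomial-time algorithm can approximate $Z$ within any multiplicative factor. As in the original work, these are worst-case statements about weights supplied as input.
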